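\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newtheorem{lem}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}

\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Ex}{\mathop{\mathbb E}}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\w}{\mathtt w}
\newcommand{\excess}{\mathtt{excess}}
\newcommand{\eps}{\varepsilon}

\title{Agnostic Learning under Targeted Poisoning:\\ The Sharp Constant Is a Gaussian Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who knows the test example replaces an $\eta$ fraction of $n$ training examples. Chornomaz, Koren, Moran, and Waknine (NeurIPS 2025) showed that, for a class $\cH$ of VC dimension $d$, the best excess error against this adversary is $\sqrt{d\eta}$ up to a logarithmic factor. We determine it up to a factor $1+o(1)$, for every class. It equals
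\[
(1+o(1))\,\w(\cH)\sqrt{2\eta},
\]
where $\w(\cH)$ is the largest Gaussian width of $\cH$ over all marginals. The $o(1)$ term vanishes as $d\eta\to0$ and $\eta n\to\infty$, uniformly over classes. The leading term is $\sqrt{d\eta/\pi}$ for $d$ coins, $2\sqrt{\eta/\pi}$ for thresholds, and $\sqrt{\pi\eta}$ for intervals. A proper randomized learner attains it. The same learner attains the sharp constant for each fixed marginal, without knowing the marginal. The matching attack only flips labels.
\end{abstract}

\section{Introduction}

Consider an email provider that retrains its spam filter on user reports. A sender who wants one particular message delivered has no need to break the filter. A few false reports, chosen with that message in mind, may be enough, and the filter's accuracy on other mail need not change.

Attacks of this kind are called instance-targeted poisoning. They make the training set depend on the test point, so the usual generalization guarantees do not apply. The damage they can cause is known up to a logarithmic factor. This paper finds its exact leading term, together with a defense and an attack that meet at that value.

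\subsection{Main Results}
We begin with the model; formal definitions are in Section~\ref{sec:prelim}. Fix a class $\cH\subseteq\{0,1\}^\X$ of VC dimension $1\le d<\infty$, a budget $\eta\in(0,1)$, and a sample size $n$.

\begin{framed}
\begin{center}\textbf{The Targeted Poisoning Game}\end{center}
\begin{enumerate}
\item A distribution $\D$ on $\X\times\{0,1\}$, unknown to the learner, generates a sample $S$ of size $n$ and an independent target $(x,y)$.
\item Knowing all of these, the adversary forms $S'$ by replacing at most $\eta n$ entries of $S$.
\item The learner computes a hypothesis from $S'$, and errs if its value at $x$ is not $y$.
\end{enumerate}
\end{framed}

The \emph{excess error} is the probability that the learner errs, minus the smallest loss in $\cH$. Hanneke, Karbasi, Mahmoody, Mehalel, and Moran~\cite{HKMMM} showed that deterministic learners cannot make it small for all distributions. For randomized learners, Chornomaz, Koren, Moran, and Waknine~\cite{CKMW} proved that when $\eta<1/(4d)$ and $n$ is large, the optimal worst-case excess error lies between
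\begin{equation}\label{eq:old}
\frac{\sqrt{d\eta}}{36}\qquad\text{and}\qquad 36\sqrt{d\eta}\,\log\frac{e}{d\eta}.
\end{equation}
To our knowledge these are the best published bounds. Even without the logarithm, they would not say whether two classes of the same dimension are equally vulnerable, or whether a given defense can still be improved by a factor of ten.

\begin{framed}
\begin{center}
\underline{\textbf{Main Question}}\\
For a given class, what is the leading term of the optimal excess error, including its constant? Which property of the class determines it?
\end{center}
\end{framed}

The answer is the \emph{maximal Gaussian width}
\begin{equation}\label{eq:width}
\w(\cH)=\sup\ \Ex\max_{h\in\cH}\sum_{j=1}^k\sqrt{a_j}\,g_j\,h(x_j).
\end{equation}
The $g_j$ are independent standard Gaussians, and the supremum is over all $k$, all points $x_1,\dots,x_k$, and all probability vectors $(a_1,\dots,a_k)$. This quantity is always of order $\sqrt d$, but it is not a function of~$d$.

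\begin{framed}
\begin{theorem}[Main Result]\label{thm:main}
The following hold as $d\eta\to0$ and $\eta n\to\infty$, uniformly over $d$ and over all classes $\cH$ of VC dimension $d$.
\begin{itemize}
\item (Upper Bound) Some proper randomized learner has excess error at most $(1+o(1))\,\w(\cH)\sqrt{2\eta}$ for every distribution and every adversary.
\item (Lower Bound) Every learner has excess error at least $(1-o(1))\,\w(\cH)\sqrt{2\eta}$ for some distribution and some adversary. This adversary only flips labels of training examples located at the target point.
\end{itemize}
Hence the optimal excess error is
\[
(1+o(1))\,\w(\cH)\sqrt{2\eta}.
\]
\end{theorem}
\end{framed}

Theorem~\ref{thm:quant} bounds the $o(1)$ term by $O\big((d\eta)^{1/7}+(\eta n)^{-1/3}\big)$. As a by-product, the logarithm in~\eqref{eq:old} can be removed for all $n\ge1/\eta$. We do not claim that the exponents in the remainder are optimal. Neither limiting condition can be omitted: random guessing has excess error at most $1/2$, and the game depends on $\eta$ only through $\lfloor\eta n\rfloor$.

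The width can often be computed, which gives the following values (see Section~\ref{sec:examples}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Class & VC dimension & Leading term\\
\hline
All functions on $d$ points ($d$ coins) & $d$ & $\sqrt{d\eta/\pi}$\\
Thresholds on the line & $1$ & $2\sqrt{\eta/\pi}$\\
Intervals on the line & $2$ & $\sqrt{\pi\eta}$\\
Parities on $d$ bits, $d\to\infty$ & $d$ & $\sqrt{d\eta\ln2}$\\
\hline
\end{tabular}
\end{center}
For instance, thresholds are asymptotically twice as vulnerable as a single coin, although both classes have dimension one.

Theorem~\ref{thm:main} is stated for an adversary who does not see the learner's random bits. By~\cite[Theorem~2]{CKMW}, any learner can be converted into a possibly improper one that has the same guarantee when its bits are public. The sharp constant is therefore the same in both models.

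\subsubsection{Known vs.\ Unknown Marginals}
The supremum in~\eqref{eq:width} picks out the worst marginal on $\X$. Each marginal $\mu$ has its own width $\w(\cH,\mu)$ (Definition~\ref{def:width}), which can be much smaller. Our learner adapts to it, and knowing $\mu$ in advance does not improve the leading constant.

\begin{framed}
\begin{theorem}[Sharp Constant for Every Marginal]\label{thm:marginal}
Fix $\cH$ and a distribution $\mu$ on $\X$. As $\eta\to0$ and $\eta n\to\infty$, the optimal worst-case excess error over distributions with marginal $\mu$ is
\[
\big(\w(\cH,\mu)+o(1)\big)\sqrt{2\eta}.
\]
The learner of Theorem~\ref{thm:main}, which does not depend on $\mu$, attains this value.
\end{theorem}
\end{framed}

\subsubsection{A Single Hard Distribution}
Chornomaz et al.\ also showed that one distribution forces excess error $\Omega(\sqrt{d\eta})$ at infinitely many sample sizes. Their pigeonhole argument applies to our hard instances and gives the sharp constant.

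\begin{framed}
\begin{theorem}[Learning Curves]\label{thm:curves}
There is a universal constant $C$ such that, if $d\eta\le1$, then for every learner there is a distribution on which its excess error is at least $\w(\cH)\sqrt{2\eta}-C(d\eta)^{9/14}$ for infinitely many $n$.
\end{theorem}
\end{framed}

\subsection*{Organization}
Section~\ref{sec:overview} explains the ideas informally, and Section~\ref{sec:related} describes earlier work. Section~\ref{sec:prelim} gives the definitions and the standard results we use. All proofs are in Section~\ref{sec:proofs}.

\section{Technical Overview}\label{sec:overview}
This section is meant as motivation. The proofs do not rely on it.

\subsection{Lower Bound}
\noindent\textbf{One Coin.}
Suppose that a learner who sees a coin of bias $1/2+u$ predicts $1$ with probability $F(u)$. The adversary shifts the apparent bias by $\eta$, away from the target label. To first order, the excess error is
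\[
|u|+u\big(1-2F(u)\big)+\eta F'(u).
\]
If $u\sim N(0,\eta/2)$, integration by parts shows that the last two terms cancel on average, whatever $F$ is. What remains is $\Ex|u|=\sqrt{\eta/\pi}$. Under this prior, the attack reduces the learner to guessing.

\medskip\noindent\textbf{Erasing the Target's Label.}
The same effect can be produced for any class. Cut the marginal into about $m=1/(2\eta)$ pieces of mass $1/m$, and give each piece a random label. The adversary flips a random half of the examples from the target's piece, which costs about $n/(2m)=\eta n$ changes. This erases the target's label, so the learner errs with probability $1/2$. The best concept beats $1/2$ by a Rademacher average over the pieces, which is close to $\w(\cH,\mu)/\sqrt m$.

\subsection{Upper Bound}
\noindent\textbf{Finite Classes.}
Sample $h$ with probability proportional to $e^{-bL_S(h)}$, and let $q$ be the probability that $h(x)=1$. Poisoning moves the log-odds of $q$ by at most $2\eta b$, so it costs about $2\eta b\,q(1-q)$. If we bound $q(1-q)$ by a constant, we must keep $b$ small, and then the entropy term $(\ln|\cH|)/b$ enters the leading order. We take $b$ much larger and keep track of $q(1-q)$.

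\medskip\noindent\textbf{Trading Data for Noise.}
Adding $\sigma g\,h(x)$ to the exponent, with $g$ Gaussian, raises the expected logarithm of the normalizing sum by about $\frac{\sigma^2}2q(1-q)$. So the quantity that measures the damage from poisoning also measures the effect of noise.

We lower the coefficient of the loss from $b$ to $0$ through the values $b_j=b(1-j/k)$. At step $j$ we add a noise term of variance about $4\eta bb_j/k$ at a random training point. This step raises the logarithm by $b/k$ times the \emph{poisoned} loss of the $j$th sampler, or more. The increments telescope, and at the end only noise remains, of total variance about $2\eta b^2$. A sampler with a uniformly random $j$ therefore has excess error at most about
\[
\w(\cH,\mu)\sqrt{2\eta}+\frac{\ln|\cH|}{b},
\]
and the second term is now negligible.

\medskip\noindent\textbf{VC Classes.}
For an infinite class we group concepts by their values on $r$ random training points. To make the approximation error negligible we take $r\gg\sqrt{d/\eta}$. The chance of drawing a poisoned point then exceeds the error we are aiming for, so this event cannot be discarded. We handle it by representing each group by its \emph{best-scoring} member. A poisoned point then changes the relevant odds by a bounded factor, and its cost is again proportional to $q(1-q)$. The adversary can also change which member scores best. We bound that effect by the edge density of the one-inclusion graph.

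\section{Related Work}\label{sec:related}
Learning from adversarially corrupted samples without a target is a classical subject~\cite{KL,BEK}. Blanc~\cite{Blanc} recently found the exact optimal errors of randomized hypotheses in several such models. Those errors are of order $\eta$ and do not grow with the dimension.

Targeted attacks were discussed by Barreno et al.~\cite{Barreno} and formalized in the PAC model by Gao, Karbasi, and Mahmoody~\cite{GKM}. Hanneke et al.~\cite{HKMMM} found the realizable rate $\Theta(d\eta)$ and suggested the study of tight constants. The closest work to ours is~\cite{CKMW}, whose main theorem we sharpen. Its learner runs the exponential mechanism~\cite{MT} on a cover built from a subsample, as in work on private learning and stable prediction~\cite{ABM,DF}. Our learner starts from the same design.

Several other ingredients have precedents. Gaussian perturbations supported on sampled points are used in smoothed online learning~\cite{BDGR} and in private learning with public data~\cite{BBDSW}. Controlling stability through the growth of a smoothed potential is a standard way to analyze perturbed leaders~\cite{ALST,Hazan}. Our path from data to noise resembles the minimax forecaster~\cite{CFHHSW} and random playout~\cite{RSS}. Lemma~\ref{lem:split} is Haussler's weighted edge-counting argument~\cite{Haussler}.

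Our attack simulates a leave-one-out game. The value of that game is a Rademacher average, as shown by Dughmi, Kalayci, and York~\cite{DKY}. Mathiasen, Qian, and Zhivotovskiy~\cite{MQZ} localize this connection to obtain agnostic PAC bounds that are optimal up to constants; neither paper considers poisoning. What is new here is a schedule of noise that pays for targeted poisoning with no loss in the constant, its analysis when the cover and the noise points are themselves poisoned, and the matching attack.

\section{Preliminaries}\label{sec:prelim}
The letter $C$ denotes a positive universal constant that may change between occurrences. We assume that all quantities we integrate are measurable.

For a sample $S=((x_i,y_i))_{i\le n}$, write $(x,y)\sim S$ for a uniformly random entry and $\mu_S$ for the law of its instance $x$. Let $L_S(h)=\Pb_{(x,y)\sim S}[h(x)\ne y]$ and $L_\D(h)=\Pb_{(x,y)\sim\D}[h(x)\ne y]$. The marginal of $\D$ on $\X$ is $\D_\X$. The ball $B_\eta(S)$ consists of the samples of size $n$ that differ from $S$ in at most $\eta n$ entries. A learner $\A$ maps samples to random hypotheses, and may depend on $\cH$ and $\eta$. It is \emph{proper} if its output always lies in $\cH$.

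\begin{definition}[Adversarial loss and excess error~\cite{CKMW}]
With the probability taken over the learner's randomness,
\begin{align*}
L_{\D,\eta}(\A,n)&=\Ex_{S\sim\D^n,\ (x,y)\sim\D}\ \sup_{S'\in B_\eta(S)}\Pb[\A(S')(x)\ne y],\\
\excess_{\cH,\D,\eta}(\A,n)&=L_{\D,\eta}(\A,n)-\inf_{h\in\cH}L_\D(h).
\end{align*}
\end{definition}

\begin{definition}[Gaussian width]\label{def:width}
For a distribution $\mu$ on $\X$, let $G_\mu$ be the centered Gaussian process with covariance $\Ex[G_\mu(f)G_\mu(f')]=\int ff'\,d\mu$. Put
\[
\w(\cH,\mu)=\sup_{\text{finite }\cH_0\subseteq\cH}\ \Ex\max_{h\in\cH_0}G_\mu(h),
\qquad
\w(\cH)=\sup_\mu\w(\cH,\mu).
\]
\end{definition}
If $\mu=\sum_ja_j\delta_{x_j}$, we may take $G_\mu(h)=\sum_j\sqrt{a_j}g_jh(x_j)$. On a finite subclass, every $\mu$ has the same covariance as some finitely supported distribution, so the definition agrees with~\eqref{eq:width}. The uniform distribution on a shattered set shows that
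\begin{equation}\label{eq:wlow}
\w(\cH)\ge\sqrt d\ \Ex\max(g_1,0)=\sqrt{d/(2\pi)}.
\end{equation}

\begin{fact}\label{fact}
Let $\cH$ have VC dimension at most $d$, where $d\ge1$.
\begin{enumerate}
\item[(a)] (Sauer--Shelah) On $r\ge d$ points, $\cH$ has at most $(er/d)^d$ restrictions.
\item[(b)] (One-inclusion density~\cite{HLW}) A set $V\subseteq\{0,1\}^r$ of VC dimension at most $d$ spans at most $d|V|$ edges of the cube.
\item[(c)] For every $\mu$ and $\alpha\in(0,1]$ there is $\cN\subseteq\cH$ with $\ln|\cN|\le Cd\ln(e/\alpha)$ and $\w(\cH,\mu)\le\w(\cN,\mu)+C\sqrt{d\alpha\ln(e/\alpha)}$.
\item[(d)] For fixed points $x_j$ and independent centered variables $\xi_j$, we have $\Ex\max_h\sum_j\xi_jh(x_j)\le C(d\sum_j\Ex\xi_j^2)^{1/2}$. In particular, $\w(\cH)\le C\sqrt d$.
\item[(e)] Let $\hat\mu=\sum_ja_j\delta_{x_j}$, where $(a_j)$ is a fixed probability vector and the $x_j$ are i.i.d.\ from $\mu$. Then $\Ex\sup_{h,h'\in\cH}|\hat\mu(h\ne h')-\mu(h\ne h')|\le C(d\sum_ja_j^2)^{1/2}$.
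\item[(f)] (Sudakov--Fernique) If $X,Y$ are centered Gaussian vectors and $\Ex(X_i-X_j)^2\le\Ex(Y_i-Y_j)^2$ for all $i,j$, then $\Ex\max_iX_i\le\Ex\max_iY_i$.
\item[(g)] (Tusn\'ady's inequality~\cite{BM}) A sum $T$ of $\ell$ independent uniform signs can be coupled with a standard Gaussian $g$ so that $|T-\sqrt\ell\,g|\le2+g^2/4$.
\end{enumerate}
\end{fact}
Items (c)--(e) are the standard consequences of symmetrization, Dudley's entropy integral, and the bound $(C/\alpha)^{Cd}$ on covering numbers of VC classes~\cite{Haussler}. For (e), they are applied to the symmetric differences of $\cH$, which have VC dimension $O(d)$. See~\cite[Chapters~6--8]{Vershynin} for these tools and for (a) and (f).

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
By~\eqref{eq:wlow}, the bounds in Theorem~\ref{thm:main} follow from the next statement. The form of the attack can be read off the proof of its second half.

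\begin{theorem}[Main result, quantitative form]\label{thm:quant}
Let $\cH$ have VC dimension $d\ge1$, let $d\eta\le1\le\eta n$, and put
\[
\zeta=\max\big\{(d\eta)^{1/7},\ (\eta n)^{-1/3}\big\}.
\]
There is a proper randomized learner $\A$ such that, for every $\D$,
\begin{equation}\label{eq:upper}
\excess_{\cH,\D,\eta}(\A,n)\le\w(\cH,\D_\X)\sqrt{2\eta}+C\zeta\sqrt{d\eta}.
\end{equation}
Conversely, for every randomized learner $\A$ there is $\D$ such that
\begin{equation}\label{eq:lower}
\excess_{\cH,\D,\eta}(\A,n)\ge\w(\cH)\sqrt{2\eta}-C\zeta\sqrt{d\eta}.
\end{equation}
\end{theorem}

Both halves use the fact that sampling nearly preserves the width.

\begin{lem}[Width of a sample]\label{lem:width}
For $\hat\mu$ as in Fact~\ref{fact}(e),
\[
\Ex\big|\w(\cH,\hat\mu)-\w(\cH,\mu)\big|\le C\sqrt d\,\Big(d\sum_ja_j^2\Big)^{1/5}.
\]
\end{lem}
\begin{proof}
Fix $\hat\mu$ and let $\alpha=\sup_{h,h'}|\hat\mu(h\ne h')-\mu(h\ne h')|$. Note that $\Ex(G_\mu(h)-G_\mu(h'))^2=\mu(h\ne h')$. If $\alpha=0$, the two widths are equal by Fact~\ref{fact}(f). Otherwise take $\cN$ from Fact~\ref{fact}(c). On $\cN$, compare $G_\mu(h)$ with $G_{\hat\mu}(h)+\sqrt{\alpha/2}\,g_h$, where the $g_h$ are fresh independent standard Gaussians. Fact~\ref{fact}(f) and the bound $\Ex\max_hg_h\le\sqrt{2\ln|\cN|}$ give $\w(\cN,\mu)\le\w(\cN,\hat\mu)+\sqrt{\alpha\ln|\cN|}$. Hence
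\[
\w(\cH,\mu)-\w(\cH,\hat\mu)\le C\sqrt{d\alpha\ln(e/\alpha)}\le C\sqrt d\,\alpha^{2/5}.
\]
The same argument applies with $\mu$ and $\hat\mu$ exchanged. Now take expectations, using Jensen's inequality and Fact~\ref{fact}(e).
\end{proof}

\subsubsection{Upper bound}
We first prove a guarantee for an arbitrary fixed sample, with the target drawn from that sample.

\begin{prop}\label{prop:sample}
For every $\rho>0$ there is a proper randomized learner $\A$ such that, for every sample~$S$,
\[
\Ex_{(x,y)\sim S}\ \sup_{S'\in B_\rho(S)}\Pb[\A(S')(x)\ne y]
\le\min_{h\in\cH}L_S(h)+\w(\cH,\mu_S)\sqrt{2\rho}+C(d\rho)^{9/14}.
\]
\end{prop}

\noindent\textbf{The sampler.}
A \emph{score} is a function $s:\cH\to\mathbb R$ with finitely many values. A tuple $U\in\X^r$ partitions $\cH$ into \emph{cells}, where two concepts share a cell if they agree on $U$. In each cell $K$ choose a maximizer $h_K$ of $s$, breaking ties by a fixed rule. Define
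\[
Z(U,s)=\sum_Ke^{s(h_K)},
\]
and let $Q(U,s)$ be the distribution that gives $h_K$ probability $e^{s(h_K)}/Z(U,s)$.

Fix a point $x$, and let $q$ be the probability that $h(x)=1$ under $Q(U,s)$. A small change of score can change the representatives, so we compare $q$ with a more stable quantity $p$. For $y\in\{0,1\}$, let $z_K^y$ be the maximum of $e^{s(h)}$ over $h\in K$ with $h(x)=y$, or $0$ if there is no such $h$. Set
\[
Z^y=\sum_Kz_K^y,\qquad
p=\frac{Z^1}{Z^0+Z^1},\qquad
v=p(1-p),\qquad
\chi=\frac{\sum_K\min(z_K^0,z_K^1)}{Z^0+Z^1}.
\]
These are functions of $(U,s,x)$, and they satisfy
\begin{equation}\label{eq:pq}
|p-q|\le\chi\le\min(p,1-p)\le2v.
\end{equation}
Only the first inequality needs an argument. We have $Z(U,s)=(1-\chi)(Z^0+Z^1)$. Also, $z_K^1$ equals $e^{s(h_K)}$ if $h_K(x)=1$, and equals $\min(z_K^0,z_K^1)$ otherwise. Thus $(1-\chi)q\le p\le(1-\chi)q+\chi$, which gives $|p-q|\le\chi$.

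\begin{lem}[Few cells split]\label{lem:split}
Fix a score $s$ and a distribution $\mu$. If $(U,x)\sim\mu^{r+1}$, then $\Ex\chi\le d/(r+1)$.
\end{lem}
\begin{proof}
Fix points $u_1,\dots,u_{r+1}$ and let $V\subseteq\{0,1\}^{r+1}$ be the set of restrictions of $\cH$ to them. For $f\in V$, let $z(f)$ be the maximum of $e^{s(h)}$ over concepts with restriction $f$. Take $x=u_i$ and let $U$ consist of the other points. The denominator of $\chi$ is then $\sum_fz(f)$. Its numerator is the sum of $\min(z(f),z(f'))$ over the edges $\{f,f'\}$ of $V$ in direction $i$. Applying Fact~\ref{fact}(b) to the sets $V_t=\{f:z(f)>t\}$ gives
\[
\sum_{\text{edges }\{f,f'\}}\min(z(f),z(f'))
=\int_0^\infty\#\{\text{edges of }V_t\}\,dt
\le d\int_0^\infty|V_t|\,dt=d\sum_fz(f).
\]
So the $r+1$ values of $\chi$ sum to at most $d$. Exchangeability completes the proof.
\end{proof}

\begin{lem}[Changing the points and the score]\label{lem:change}
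Suppose that $U,U'\in\X^r$ differ in at most $a$ entries, where $a\ge0$ is an integer, and that $\max(s'-s)-\min(s'-s)\le t$. Mark the quantities associated with $(U',s',x)$ by primes. Then:
\begin{enumerate}
\item[(a)] $v'\le4^ae^tv$ and $|p'-p|\le(4^ae^t-1)v$;
\item[(b)] $\chi'\le e^t\chi$ if $a=0$;
\item[(c)] $|q'-q|\le(12^ae^t-1)v+2e^t\chi$.
\end{enumerate}
\end{lem}
\begin{proof}
If all concepts agree at $x$, the claims are trivial, so assume $0<p<1$. Adding a constant to $s'$ does not affect $p'$, $v'$, or $\chi'$. For (a) and (b) we may therefore assume $0\le s'-s\le t$.

Deleting $a$ entries of a tuple merges its cells in groups of at most $2^a$. This divides each $Z^y$ by a factor in $[1,2^a]$. Passing through the common part of $U$ and $U'$, we see that $Z^y$ is multiplied by a factor in $[2^{-a},2^ae^t]$ when $(U,s)$ is replaced by $(U',s')$. Hence the odds $p/(1-p)$ are multiplied by some $R\in[1/\Lambda,\Lambda]$, where $\Lambda=4^ae^t$. By symmetry between the labels, assume $R\ge1$. Part (a) follows from the identities
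\[
p'-p=\frac{(R-1)v}{1+(R-1)p},\qquad v'=\frac{Rv}{(1+(R-1)p)^2}.
\]
If $a=0$, each $z_K^y$ is multiplied by a factor in $[1,e^t]$, which gives (b).

For (c), inequality~\eqref{eq:pq} and part (a) give $|q'-q|\le(\Lambda-1)v+\chi+\chi'$. If $a=0$, apply (b). If $a\ge1$, use $\chi'\le2v'\le2\Lambda v$ and $3\Lambda\le12^ae^t$.
\end{proof}

\begin{lem}[Gain from one noise term]\label{lem:gain}
Let $Q$ be a finitely supported distribution on $\cH$, let $f:\cH\to\mathbb R$, and let $q=Q(h(x)=1)$. For a standard Gaussian $g$ and $\sigma\ge0$,
\[
\Ex_g\ln\Ex_{h\sim Q}e^{f(h)+\sigma gh(x)}\ \ge\ \Ex_Qf+\frac{\sigma^2(1-3\sigma^2)}2\,q(1-q).
\]
\end{lem}
\begin{proof}
We show that, for every $c\ge0$,
\begin{equation}\label{eq:twopoint}
\frac12\sum_\pm\ln\Ex_Qe^{f(h)\pm ch(x)}\ge\Ex_Qf+\frac{c^2-c^4}2\,q(1-q).
\end{equation}
Substituting $c=\sigma|g|$ and taking expectations then proves the lemma.

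For $c>1$, Jensen's inequality suffices. For $c\le1$, put $u(h)=c(h(x)-q)$. Then $|u|\le c$, $\Ex_Qu=0$, and $\Ex_Qu^2=c^2q(1-q)$. In particular, $Q_\pm=(1\pm u)Q$ are probability distributions. By the Gibbs variational inequality,
\[
\ln\Ex_Qe^{f(h)\pm ch(x)}\ge\Ex_{Q_\pm}[f(h)\pm ch(x)]-\mathrm{KL}(Q_\pm\|Q).
\]
Averaged over the two signs, the first term on the right is $\Ex_Qf+c^2q(1-q)$. The average of the two divergences is
\[
\Ex_Q\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\le\Ex_Q\frac{u^2+u^4}2\le\frac{c^2+c^4}2\,q(1-q).
\]
Subtracting gives~\eqref{eq:twopoint}.
\end{proof}

\noindent\textbf{The learner.}
Let $\delta=(d\rho)^{1/7}$. If $\delta>1/300$, Proposition~\ref{prop:sample} holds for any proper learner once $C$ is large enough. So assume $\delta\le1/300$, and define
\[
\beta=\delta^{3/2},\qquad b=\beta/\rho,\qquad r=\lceil\beta\delta/\rho\rceil,\qquad k=\lceil\delta^2/\rho\rceil,
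\]
\[
\sigma_{j+1}^2=\frac{4b\beta}k\Big(1-\frac jk+120\delta\Big)\qquad(0\le j<k).
\]

\begin{framed}
\noindent On input $S=((x_i,y_i))_{i\le n}$:
\begin{enumerate}
\item Draw uniform indices $c_1,\dots,c_r,i_1,\dots,i_k\in[n]$ and standard Gaussians $g_1,\dots,g_k$, all independently.
\item Let $U=(x_{c_1},\dots,x_{c_r})$, and for $0\le j\le k$ let
\[
s_j(h)=-b\Big(1-\frac jk\Big)L_S(h)+\sum_{l=1}^j\sigma_lg_l\,h(x_{i_l}).
\]
\item Draw $j$ uniformly from $\{0,\dots,k-1\}$ and output $h\sim Q(U,s_j)$.
\end{enumerate}
\end{framed}

Since $1/\rho=d\delta^{-7}$, the numbers rounded up in $r$ and $k$ are at least $d$. Also $b\beta/k\le\delta$ and $1+120\delta\le2$. It follows that
\begin{equation}\label{eq:params}
\rho r\le2\beta\delta,\qquad
\sigma_l^2\le\frac{8b\beta}k\le8\delta\le\frac1{36},\qquad
\rho\sum_{l=1}^k\sigma_l\le2\delta^2\sqrt{8\delta}\le6\beta\delta.
\end{equation}
For $0\le j<k$, put $\lambda_j=2\beta(1-j/k+67\delta)$. Then $\lambda_j\le1$, and
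\begin{equation}\label{eq:match}
\frac{\sigma_{j+1}^2(1-3\sigma_{j+1}^2)}2
\ge\frac{2b\beta}k\Big(1-\frac jk+120\delta\Big)(1-24\delta)
\ge\frac{2b\beta}k\Big(1-\frac jk+72\delta\Big)\ge\frac bk\lambda_j.
\end{equation}

\begin{lem}[Cost of poisoning]\label{lem:cost}
Fix $S$, $S'\in B_\rho(S)$, $x\in\X$, and $0\le j<k$. Run the learner on $S$ and on $S'$ with the same indices and Gaussians. Let $q,\chi$ be associated with $(U,s_j,x)$ in the run on $S$, and let $q'$ be the counterpart of $q$ in the run on $S'$. Then
\[
\Ex|q'-q|\le\lambda_j\Ex[q(1-q)]+5\Ex\chi.
\]
\end{lem}
\begin{proof}
Let $I$ be the set of indices where $S$ and $S'$ differ, so that $|I|\le\rho n$. Since $|L_{S'}(h)-L_S(h)|\le\rho$ for every $h$, Lemma~\ref{lem:change}(c) applies with
\[
a=\sum_{l=1}^r\one[c_l\in I],\qquad
t=2\beta\Big(1-\frac jk\Big)+\sum_{l=1}^j2\sigma_l|g_l|\,\one[i_l\in I].
\]
We need to bound $\Ex[12^ae^tv]$ and $\Ex[e^t\chi]$. The variables $a,t$ are not independent of $v,\chi$. However, $12^ae^t$ is a constant times a product with one factor for each of the independent coordinates $c_l$ and $(i_l,g_l)$. We remove these factors one at a time. Below, $\mathbb E_l$ denotes expectation over one coordinate with all others fixed.

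\emph{A coordinate $c_l$.} By Lemma~\ref{lem:change}(a), changing $c_l$ changes $v$ by a factor of at most $4$. Hence $v\le4\,\mathbb E_lv$, and
\[
\mathbb E_l\big[12^{\one[c_l\in I]}v\big]\le(1+44\rho)\,\mathbb E_lv.
\]

\emph{A coordinate $(i_l,g_l)$.} Write $\sigma=\sigma_l$ and $g=g_l$. Let $F$ be either $v$ or $\chi$, and let $F_0$ be its value when $g=0$. This value does not depend on $i_l$. Lemma~\ref{lem:change}(a,b) gives $e^{-\sigma|g|}F_0\le F\le e^{\sigma|g|}F_0$, so $F_0\le e^\sigma\mathbb E_lF$ by Jensen's inequality. Using $e^z-1\le ze^z$, then Cauchy--Schwarz, and finally $\sigma\le1/6$, we get
\[
\mathbb E_l\big[(e^{2\sigma|g|\one[i_l\in I]}-1)F\big]
\le2\rho\sigma F_0\Ex\big[|g|e^{3\sigma|g|}\big]
\le2\rho\sigma F_0\sqrt{2e^{18\sigma^2}}
\le5\rho\sigma\,\mathbb E_lF.
\]

When one coordinate is integrated, the factors belonging to the others are constants. The two estimates can therefore be iterated. They give $\Ex[12^ae^tv]\le e^u\Ex v$ and $\Ex[e^t\chi]\le e^u\Ex\chi$, where by~\eqref{eq:params}
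\[
u=2\beta\Big(1-\frac jk\Big)+44\rho r+5\rho\sum_{l=1}^k\sigma_l
\le2\beta\Big(1-\frac jk+59\delta\Big).
\]
Since $u\le4\beta\le1$ and $\beta\le\delta$, we have $e^u-1\le u+u^2\le u+16\beta\delta\le\lambda_j$. Lemma~\ref{lem:change}(c) now yields
\[
\Ex|q'-q|\le\lambda_j\Ex v+4\Ex\chi.
\]
To finish, note that $v\le q(1-q)+\chi$ by~\eqref{eq:pq}, and that $\lambda_j\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Consider the run on the unpoisoned sample $S$. Write $Q_j=Q(U,s_j)$ and $q_j(x)=Q_j(h(x)=1)$. With outer expectations over the learner's indices and Gaussians, define
\[
\ell_j=\Ex\Ex_{h\sim Q_j}L_S(h),\qquad
V_j=\Ex\Ex_{x\sim\mu_S}q_j(x)(1-q_j(x)),\qquad
\Psi_j=\Ex\ln Z(U,s_j).
\]
The learner's error probability at $(x,y)$ in this run is $\frac1k\sum_{j<k}\Ex|q_j(x)-y|$. The bound in Lemma~\ref{lem:cost} does not depend on $S'$, so it applies to the supremum over $S'$. Moreover, $U\sim\mu_S^r$ is independent of $s_j$, so Lemma~\ref{lem:split} applies. Together these give
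\begin{equation}\label{eq:decompose}
\Ex_{(x,y)\sim S}\ \sup_{S'\in B_\rho(S)}\Pb[\A(S')(x)\ne y]
\le\frac1k\sum_{j=0}^{k-1}(\ell_j+\lambda_jV_j)+\frac{5d}{r+1}.
\end{equation}

We bound the sum by telescoping. Evaluating $s_{j+1}$ at the representatives chosen for $s_j$ shows that
\[
Z(U,s_{j+1})\ge Z(U,s_j)\Ex_{h\sim Q_j}\exp\Big(\frac bkL_S(h)+\sigma_{j+1}g_{j+1}h(x_{i_{j+1}})\Big).
\]
The pair $(i_{j+1},g_{j+1})$ is independent of $(U,s_j)$. By Lemma~\ref{lem:gain} and~\eqref{eq:match},
\[
\Psi_{j+1}-\Psi_j\ge\frac bk(\ell_j+\lambda_jV_j).
\]
Hence the right side of~\eqref{eq:decompose} is at most $(\Psi_k-\Psi_0)/b+5d/(r+1)$.

It remains to estimate the two endpoints. One of the representatives for $s_0$ minimizes $L_S$, so
\[
\Psi_0\ge-b\min_hL_S(h).
\]
The score $s_k$ is pure noise. Let $\Sigma^2=\sum_l\sigma_l^2$ and $\hat\mu=\sum_l(\sigma_l^2/\Sigma^2)\,\delta_{x_{i_l}}$. By Fact~\ref{fact}(a),
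\[
\Psi_k\le d\ln(er/d)+\Sigma\,\Ex\w(\cH,\hat\mu).
\]
Summing the variances gives $\Sigma^2=2\rho b^2(1+1/k+240\delta)$. Since $1/k\le d/k\le\delta^5$, we get $\Sigma/b\le\sqrt{2\rho}\,(1+121\delta)$. Each weight $\sigma_l^2/\Sigma^2$ is at most $4/k$, so Lemma~\ref{lem:width} gives
\[
\Ex\w(\cH,\hat\mu)\le\w(\cH,\mu_S)+C\sqrt d\,\delta.
\]
Using also $\w(\cH,\mu_S)\le C\sqrt d$, we conclude that~\eqref{eq:decompose} is at most
\[
\min_hL_S(h)+\w(\cH,\mu_S)\sqrt{2\rho}+C\delta\sqrt{d\rho}+\frac{d\ln(er/d)}b+\frac{5d}{r+1}.
\]
Here $\sqrt{d\rho}=\delta^{7/2}$, $d/b=\delta^{11/2}$, and $\delta^{-9/2}\le r/d\le2\delta^{-9/2}$. Each of the last three terms is therefore at most $C\delta^{9/2}=C(d\rho)^{9/14}$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:upper}]
Use the learner of Proposition~\ref{prop:sample} with $\rho=\eta+1/n$. Given $S\sim\D^n$ and an independent target $(x,y)\sim\D$, let $\tilde S$ be obtained by writing the target over a uniformly random entry of $S$. Then $B_\eta(S)\subseteq B_\rho(\tilde S)$. Moreover $\tilde S\sim\D^n$, and given $\tilde S$ the target is a uniformly random entry of it. Apply Proposition~\ref{prop:sample} to $\tilde S$ and take expectations. Since $\Ex\min_hL_{\tilde S}(h)\le\inf_hL_\D(h)$, Lemma~\ref{lem:width} gives
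\[
\excess_{\cH,\D,\eta}(\A,n)\le\Big(\w(\cH,\D_\X)+C\sqrt d\,(d/n)^{1/5}\Big)\sqrt{2\rho}+C(d\rho)^{9/14}.
\]
We have $\rho\le(1+\zeta)\eta\le2\eta$, $(d/n)^{1/5}\le(d\eta)^{1/5}\le\zeta$, and $(d\eta)^{9/14}\le\zeta\sqrt{d\eta}$. Together with $\w(\cH,\D_\X)\le C\sqrt d$, these imply~\eqref{eq:upper}.
\end{proof}

\subsubsection{Lower bound}
The next lemma supplies the lower bounds in all of our theorems.

\begin{lem}[Erasing the target's label]\label{lem:lower}
Let $\mu$ be a distribution on $\X$, and let $A_1,\dots,A_k$ be disjoint sets of positive mass and total mass $1$. Let $\cH_0\subseteq\cH$ be a nonempty subclass whose members are constant on each $A_j$. For $\eta\in(0,1)$ and $\theta\in(0,1]$, there is a finite family of distributions with marginal $\mu$ such that, for every $n$ and every learner $\A$, some member $\D$ satisfies
\[
\excess_{\cH,\D,\eta}(\A,n)\ge\w(\cH_0,\mu)\sqrt{\frac{2\eta}{1+\theta}}-C\eta\sqrt{dk}-\sqrt{k\eta}\,e^{-\theta^2\eta n/12}.
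\]
\end{lem}
\begin{proof}
Put $m=(1+\theta)/(2\eta)$, $a_j=\mu(A_j)$, and $\ell_j=\lceil ma_j\rceil$. Attach to $A_j$ its own set $T_j$ of $\ell_j$ \emph{tickets}, each of mass $a_j/\ell_j\le1/m$. Given a sign $\eps_\tau\in\{\pm1\}$ for every ticket $\tau$, define $\D_\eps$ as follows. Draw a ticket $\tau$ according to its mass. If $\tau\in T_j$, draw $x\sim\mu(\cdot\mid A_j)$, and set $y=(1+\eps_\tau)/2$. Every $\D_\eps$ has marginal $\mu$.

We bound the average excess error over independent uniform signs. We will use the identity $|f-y|=\frac12-\eps_\tau(f-\frac12)$, which holds for all $f\in[0,1]$.

\medskip
\emph{Claim 1.} $\displaystyle\Ex_\eps\inf_{h\in\cH}L_{\D_\eps}(h)\le\frac12-\frac{\w(\cH_0,\mu)}{\sqrt m}+\frac{C\sqrt{dk}}m$.

\smallskip
Choose $x_j\in A_j$ and let $\xi_j=(a_j/\ell_j)\sum_{\tau\in T_j}\eps_\tau$. For $h\in\cH_0$ we have $L_{\D_\eps}(h)=\frac12-\sum_j\xi_j(h(x_j)-\frac12)$. The left side of the claim is therefore at most
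\[
\frac12-\Ex\max_{h\in\cH_0}\sum_j\xi_jh(x_j).
\]
Using Fact~\ref{fact}(g), couple the $j$th sum of signs with a standard Gaussian $g_j$, independently over $j$. Since $\ell_j-1<ma_j\le\ell_j$,
\[
0\le\sqrt{\frac{a_j}m}-\frac{a_j}{\sqrt{\ell_j}}
=\sqrt{\frac{a_j}m}\Big(1-\sqrt{\frac{ma_j}{\ell_j}}\Big)
\le\frac{\sqrt{\ell_j}}m\cdot\frac1{\ell_j}\le\frac1m.
\]
So the variables $\Delta_j=\sqrt{a_j/m}\,g_j-\xi_j$ satisfy $|\Delta_j|\le(|g_j|+2+g_j^2/4)/m$. They are independent and centered, and Fact~\ref{fact}(d) gives
\[
\frac{\w(\cH_0,\mu)}{\sqrt m}
=\Ex\max_{h\in\cH_0}\sum_j(\xi_j+\Delta_j)h(x_j)
\le\Ex\max_{h\in\cH_0}\sum_j\xi_jh(x_j)+\frac{C\sqrt{dk}}m.
\]
This proves Claim 1.

\medskip
\emph{Claim 2.} $\displaystyle\Ex_\eps L_{\D_\eps,\eta}(\A,n)\ge\frac12-\sqrt{k\eta}\,e^{-\theta^2\eta n/12}$.

\smallskip
The adversarial loss takes a supremum over $B_\eta(S)$. It is therefore enough to exhibit a random $S'\in B_\eta(S)$, which may depend on the tickets. Let $\tau_1,\dots,\tau_n$ be the tickets of the training examples, and let $\tau_*$ be the ticket of the target. Draw independent fair bits $\kappa_1,\dots,\kappa_n$.

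Call a ticket $\tau$ \emph{heavy} if at least one of the sets $\{i:\tau_i=\tau,\ \kappa_i=0\}$ and $\{i:\tau_i=\tau,\ \kappa_i=1\}$ has more than $\eta n$ elements. Each set has binomial size with mean at most $n/(2m)=\eta n/(1+\theta)$. By the Chernoff bound, a fixed ticket is heavy with probability at most
\[
\gamma=2e^{-\theta^2\eta n/6}.
\]
If $\tau_*$ is heavy, let $S'=S$. Otherwise flip the label of every example $i$ with $\tau_i=\tau_*$ and $\kappa_i=1$. In both cases $S'\in B_\eta(S)$. Writing $f(S',x)=\Pb[\A(S')(x)=1]$, the learner's average error is
\[
\frac12-\Ex\Big[\eps_{\tau_*}\Big(f(S',x)-\frac12\Big)\Big].
\]
We split the last expectation according to whether $\tau_*$ is heavy.

Condition on all tickets and instances. Consider the map that negates $\eps_{\tau_*}$ and complements $\kappa_i$ for every $i$ with $\tau_i=\tau_*$. It preserves the uniform law of $(\eps,\kappa)$ and the event that $\tau_*$ is not heavy. On that event it also leaves $S'$ unchanged. That event therefore contributes zero.

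If $\tau_*$ is heavy, then $S'=S$. Let $\bar f_j$ be the mean of $f(S,x)$ over $x\sim\mu(\cdot\mid A_j)$. After integrating over the target, the contribution of this event is
\[
\Ex\sum_j\Big(\bar f_j-\frac12\Big)Y_j,
\qquad\text{where}\quad
Y_j=\frac{a_j}{\ell_j}\sum_{\tau\in T_j}\eps_\tau\one[\tau\text{ is heavy}].
\]
The set of heavy tickets is independent of the signs, so $\Ex Y_j^2\le\gamma a_j^2/\ell_j\le\gamma a_j/m$. The contribution is thus at most
\[
\frac12\sum_j\sqrt{\gamma a_j/m}\le\frac12\sqrt{\gamma k/m}\le\sqrt{k\eta}\,e^{-\theta^2\eta n/12}.
\]
This proves Claim 2. The lemma follows by subtracting the two claims and using $1/m\le2\eta$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:lower}]
Let $k=\lceil d\zeta^{-5}\rceil\le2d\zeta^{-5}$. Choose a marginal whose width is within $\zeta\sqrt d$ of $\w(\cH)$, and sample $k$ points from it. By Lemma~\ref{lem:width}, some distribution $\mu$ on at most $k$ points satisfies
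\[
\w(\cH,\mu)\ge\w(\cH)-C\zeta\sqrt d.
\]
Apply Lemma~\ref{lem:lower} to $\mu$, with the sets $A_j$ being single points, $\cH_0=\cH$, and $\theta=\zeta$. With this choice, the attack only flips labels at the target point.

Dropping the factor $(1+\zeta)^{-1/2}$ changes the first term by at most $C\zeta\sqrt{d\eta}$. Since $d\eta\le\zeta^7$, we have $k\eta\le2\zeta^2$, and so $\eta\sqrt{dk}\le\sqrt2\,\zeta\sqrt{d\eta}$. Since $\eta n\ge\zeta^{-3}$,
\[
\sqrt{k\eta}\,e^{-\zeta^2\eta n/12}\le\sqrt{2d\eta}\;\zeta^{-5/2}e^{-1/(12\zeta)}\le C\zeta\sqrt{d\eta}.
\]
This proves~\eqref{eq:lower}, and with it Theorems~\ref{thm:quant} and~\ref{thm:main}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:marginal} and~\ref{thm:curves}}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
The upper bound is~\eqref{eq:upper}, because $d$ is fixed and $\zeta\to0$. For the lower bound, fix a finite nonempty $\cH_0\subseteq\cH$ and $\theta\in(0,1]$. Partition $\X$ according to the values of the concepts in $\cH_0$, and let $A_1,\dots,A_k$ be the parts of positive $\mu$-mass. As $k$ is fixed, both error terms in Lemma~\ref{lem:lower} are $o(\sqrt\eta)$ when $\eta\to0$ and $\eta n\to\infty$. Hence
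\[
\liminf\ \frac1{\sqrt{2\eta}}\ \inf_\A\sup_{\D:\,\D_\X=\mu}\excess_{\cH,\D,\eta}(\A,n)\ \ge\ \frac{\w(\cH_0,\mu)}{\sqrt{1+\theta}}.
\]
Let $\theta\to0$ and take the supremum over $\cH_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
For all large $n$ we have $\zeta=(d\eta)^{1/7}$, so the proof of~\eqref{eq:lower} can use the same finite family of distributions for all these $n$. For each such $n$, some member forces excess error at least $\w(\cH)\sqrt{2\eta}-C(d\eta)^{9/14}$. One member does so for infinitely many $n$.
\end{proof}

\subsection{The Examples}\label{sec:examples}
By Theorem~\ref{thm:main}, each entry of the table is $\w(\cH)\sqrt{2\eta}$, so it suffices to compute the widths.

\emph{Coins.} For all functions on $d$ points with masses $a_j$, the width is $\sum_j\sqrt{a_j/(2\pi)}$. Equal masses maximize it, giving $\w(\cH)=\sqrt{d/(2\pi)}$.

\emph{Thresholds and intervals.} For $h_t=\one[x\le t]$ we can take $G_\mu(h_t)=W(\mu(-\infty,t])$, where $W$ is a standard Brownian motion. The width of thresholds is therefore at most $\Ex\max_{[0,1]}W=\sqrt{2/\pi}$. Likewise, the width of intervals is at most $\Ex\max_{0\le s\le t\le1}(W(t)-W(s))$. By L\'evy's theorem on reflected Brownian motion, this equals $\Ex\max_{[0,1]}|W|=\sqrt{\pi/2}$. Every atomless $\mu$ attains both bounds.

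\emph{Parities.} Replacing $G_\mu(h)$ by $G_\mu(h-\frac12)$ does not change the expected maximum, and each new variable has variance $1/4$. So every finite class has $\w(\cH)\le\sqrt{(\ln|\cH|)/2}$. For the $2^d$ parities under the uniform distribution, these variables are independent. Their expected maximum is $(1+o(1))\sqrt{(d\ln2)/2}$ as $d\to\infty$, which matches the upper bound.

\begin{thebibliography}{99}
\small
\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem{ABM} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. \emph{NeurIPS}, 2019.
\bibitem{Barreno} M.~Barreno, B.~Nelson, R.~Sears, A.~D. Joseph, and J.~D. Tygar. Can machine learning be secure? \emph{ASIACCS}, 2006.
\bibitem{Blanc} G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
\bibitem{BBDSW} A.~Block, M.~Bun, R.~Desai, A.~Shetty, and S.~Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
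\bibitem{BDGR} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022.
\bibitem{BM} J.~Bretagnolle and P.~Massart. Hungarian constructions from the nonasymptotic viewpoint. \emph{Annals of Probability}, 17(1), 1989.
\bibitem{BEK} N.~H. Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 288(2), 2002.
\bibitem{CFHHSW} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth. How to use expert advice. \emph{Journal of the ACM}, 44(3), 1997.
\bibitem{CKMW} B.~Chornomaz, Y.~Koren, S.~Moran, and T.~Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. \emph{NeurIPS}, 2025. arXiv:2506.03075.
\bibitem{DF} Y.~Dagan and V.~Feldman. PAC learning with stable and private predictions. \emph{COLT}, 2020.
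\bibitem{DKY} S.~Dughmi, Y.~Kalayci, and G.~York. Is transductive learning equivalent to PAC learning? \emph{ALT}, 2025.
\bibitem{GKM} J.~Gao, A.~Karbasi, and M.~Mahmoody. Learning and certification under instance-targeted poisoning. \emph{UAI}, 2021.
\bibitem{HKMMM} S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran. On optimal learning under targeted data poisoning. \emph{NeurIPS}, 2022.
\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69(2), 1995.
\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.
\bibitem{Hazan} E.~Hazan. \emph{Introduction to Online Convex Optimization}. arXiv:1909.05207.
\bibitem{KL} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22(4), 1993.
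\bibitem{MQZ} M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. \emph{NeurIPS}, 2012.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
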